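# PROXIMAL-LIKE ALGORITHMS IN EVERY GEOMETRY: A DICHOTOMY FOR ANALYTIC EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flåm's two proximal-like algorithms solve equilibrium problems of saddle type for a whole class of Bregman functions. We ask which other problems are so indifferent to geometry. Consider variational inequalities for a real-analytic field whose zeros have codimension at least three. With exact and suitably short steps, the algorithms cluster only at equilibria, on every compact convex set and for every Bregman function whose zone contains it, if and only if the field is quasi-monotone or integrable in the sense of Frobenius. For any other such field there is a quadratic Bregman function and a feasible set whose only equilibrium repels the iterates. For fields without zeros, quasi-monotonicity may be replaced by the saddle property on every feasible set.

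*Key words:* Equilibrium programming, Bregman functions, generalized monotonicity, integrability, foliations.

## 1. INTRODUCTION

Let $\Omega$ be an open convex subset of $E=\mathbb R^n$, and $m:\Omega\to E$ a continuously differentiable field with zero set $Z$. Throughout, $X\subset\Omega$ is nonempty, compact and convex. An *equilibrium* on $X$ is a point

$$x^*\in\operatorname{argmin}\{F(x^*,y):y\in X\},\qquad F(x,y):=\langle m(x),y-x\rangle. \tag{1.1}$$

Following Flåm (1995), the problem is of *saddle type* if each equilibrium satisfies

$$\langle m(x),x^*-x\rangle\le0\quad\text{for all }x\in X. \tag{1.2}$$

Flåm proved that two algorithms then converge. Both depend on a Bregman function, yet (1.2) does not mention that function. We ask the converse: *for which fields do the algorithms work, whatever the feasible set and the Bregman function?*

**Definition** *The field is **quasi-monotone** if on $\Omega$*

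$$\langle m(x),y-x\rangle>0\ \Rightarrow\ \langle m(y),y-x\rangle\ge0,$$

*and **pseudo-monotone** if the last inequality is always strict. It is **integrable at** $x\notin Z$ if the bilinear form*

$$(u,w)\mapsto\langle m'(x)u,w\rangle,\qquad u,w\perp m(x), \tag{1.3}$$

*is symmetric, and **integrable** if this holds at all $x\notin Z$. The set $Z$ is **thin** if countably many $C^1$ submanifolds of dimension at most $n-3$ cover it. For $n\le2$ this means $Z=\emptyset$.*

The following familiar fact locates Flåm's hypothesis.

**Proposition 1** *Problem* (1.1) *is of saddle type on every $X$ if and only if $m$ is pseudo-monotone.*

**Proof.** By contraposition, pseudo-monotonicity says that $\langle m(y),x-y\rangle\ge0$ implies $\langle m(x),x-y\rangle\ge0$. This gives (1.2). For the converse take $X=[x,y]$, on which $y$ is an equilibrium. ♥

Our main result, Theorem 4, concerns analytic fields with thin zero set, and exact short steps. It says that the algorithms work in every geometry precisely when $m$ is quasi-monotone or integrable. Each alternative must hold on all of $\Omega$. The theorem quantifies over feasible sets, and it does not classify problems on one fixed set.

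Earlier work mostly supplies sufficient conditions. One point satisfying (1.2) is enough (Solodov & Svaiter 1999, Dang & Lan 2015), and that requirement has been relaxed further (Diakonikolas, Daskalakis & Jordan 2021). Nonconvex gradient fields are treated by descent arguments (Attouch, Bolte & Svaiter 2013, Nguyen et al. 2018). Within our analytic class, Theorem 4 limits all such extensions. A condition admitting a field of neither kind must restrict the feasible set or the Bregman function, or exclude short steps.

The closest converse results known to us concern the stability of a single equilibrium. Arrow & McManus (1958) and Ostrowski & Schneider (1962) study matrices that stay stable under all positive definite scalings. Hofbauer & Hopkins (2005) show that a mixed equilibrium of a bimatrix game is stable under all perturbed best response dynamics exactly when the game is linearly equivalent to a zero-sum game. So & Ma (2025) study stability under all regularizers with many players. Our property is global and tolerates unstable equilibria, which is why a second class appears.

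Section 2 gives examples and Section 3 states the algorithms. Section 4 proves convergence, drawing on a theorem of Haefliger (1958) about foliations. Section 5 proves divergence and the dichotomy.

## 2. EXAMPLES

**Monotone fields** These are pseudo-monotone, and they cover convex minimization and convex-concave saddle problems. The field $(-x_2,x_1,1)$ is monotone and nowhere integrable. ♥

**Optimization in disguise** A positive function times a gradient is integrable. By Frobenius' theorem, every analytic integrable field has this form locally, away from $Z$. Convexity plays no part. For $m=(-2x_1,0,1)$ and $X=[-1,1]\times\{0\}\times\{0\}$, no point satisfies (1.2). ♥

**A mixture** Combining the preceding fields gives $(-2x_1-\beta x_2,\ \beta x_1,\ 1)$. At the origin, (1.3) is neither symmetric nor positive semidefinite when $\beta\ne0$. Theorem 3 yields divergence, however small $\beta$ is. ♥

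**General bifunctions and games** Let $F$ be smooth and convex in its second argument, and put $m(x)=F'_y(x,x)$. Then $F$ has the same equilibria as (1.1), and the same exact iterates under the correct predictions defined below. For a game, $m$ lists the players' marginal costs. ♥

**Consumer theory** If $-m$ is an inverse demand function, (1.3) is essentially the Antonelli matrix. Semidefiniteness is tied to the weak axiom of revealed preference (Kihlstrom, Mas-Colell & Sonnenschein 1976), and symmetry to the absence of Ville cycles (Hurwicz & Richter 1979). The closed descending paths of Section 4 are such cycles. ♥

## 3. ALGORITHMS

A *Bregman function* $\psi$ is here strictly convex and continuously differentiable on an open convex zone containing $X$. Put

$$D(y,x)=\psi(y)-\psi(x)-\langle\psi'(x),y-x\rangle .$$

Given the current point $x\in X$, a step size $\alpha>0$ and a prediction $z\in X$, let

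$$P(z):=\operatorname{argmin}\{\alpha\langle m(z),y\rangle+D(y,x):y\in X\}. \tag{3.1}$$

Thus $p=P(z)\in X$ is characterized by

$$\langle\alpha m(z)+\psi'(p)-\psi'(x),\,y-p\rangle\ge0\quad\text{for all }y\in X. \tag{3.2}$$

A *step* leads from $x$ to $x'=P(x^+)$. Flåm's two algorithms differ in the choice of $x^+$.

- *Correct predictions:* $x^+=x'$. Such a step exists by Brouwer's theorem.
- *Regularized predictions:* $x^+=P(x)$. This is a Bregman version of Korpelevich's (1976) method, now known as mirror-prox (Nemirovski 2004).

A *run* is a sequence $\{x^k\}$ of successive steps, with sizes $\alpha_k$ and predictions $x^{k+}$. Unless stated otherwise, steps are exact and every assertion applies to each algorithm.

For (1.1), Flåm's Lipschitz condition asks for $\Lambda>0$ such that on $X$

$$|\langle m(p)-m(q),y-z\rangle|\le2\Lambda\{D(p,q)D(y,z)\}^{1/2}. \tag{3.3}$$

Such a constant exists whenever $\psi$ is strongly convex.

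**Definition** *A run is **admissible** if* (3.3) *holds and $\{\alpha_k\Lambda\}$ lies in a closed subinterval of $]0,\tfrac12[$. The field is **robust** if, for every $X$ and every $\psi$, all cluster points of all admissible runs are equilibria.*

Since (3.2) passes to limits, a limit of steps is a step, provided the limiting step size is positive. This remains true when the feasible sets converge in Hausdorff distance. Likewise, a limit of equilibria is an equilibrium.

## 4. CONVERGENCE

Call a piecewise $C^1$ path $\gamma$ *descending* if $\langle m(\gamma),\dot\gamma\rangle<0$ everywhere, one-sided derivatives included. A segment whose endpoints are close to those of a descending segment also descends. The letters $c,C$ denote positive constants that may change from line to line. We begin with four lemmas.

**Lemma 1** *Assume* (3.3) *and $\kappa:=\alpha\Lambda<1/2$. Put $\delta(p,q):=\{D(p,q)+D(q,p)\}^{1/2}$. Every step satisfies $\delta(x^+,x')\le\delta(x,x')$ and*

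$$\alpha\langle m(z),x'-x\rangle\le-\frac{1-2\kappa}{1-\kappa}\,\delta(x,x')^2\quad\text{for all }z\in[x,x']. \tag{4.1}$$

*So the segment from $x$ to $x'$ descends unless $x'=x$.*

**Proof.** We may assume that $X$ is not a singleton. The function

$$|g|_*:=\sup\{\langle g,y-z\rangle/\delta(y,z):y,z\in X,\ y\ne z\}$$

is even and subadditive. The left side of (3.3) is unchanged when either pair is reversed, so we may use the smaller Bregman distance of each pair. Hence $|m(p)-m(q)|_*\le\Lambda\delta(p,q)$.

Note that $\delta(p,q)^2=\langle\psi'(p)-\psi'(q),p-q\rangle$. Adding (3.2) for two predictions $z,w$ therefore gives

$$\delta(P(z),P(w))\le\alpha|m(z)-m(w)|_*. \tag{4.2}$$

Write $\delta=\delta(x,x')$ and $\delta^+=\delta(x^+,x')$. Correct predictions have $\delta^+=0$. Regularized ones have

$$\delta^+\le\alpha|m(x)-m(x^+)|_*\le\kappa(\delta+\delta^+).$$

In both cases $\delta^+\le\kappa\delta/(1-\kappa)\le\delta$.

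For $z\in[x,x']$, monotonicity of $\psi'$ gives $\delta(z,x')\le\delta$. Consequently

$$|m(z)-m(x^+)|_*\le\Lambda(\delta+\delta^+)\le\Lambda\delta/(1-\kappa).$$

Taking $y=x$ in (3.2) gives $\alpha\langle m(x^+),x'-x\rangle\le-\delta^2$. So the left side of (4.1) is at most $-\delta^2+\kappa\delta^2/(1-\kappa)$. ♥

**Lemma 2** *Consider steps with admissible sizes whose initial points tend to $\bar x$ and whose endpoints tend to $\bar x'$. If $\bar x'=\bar x$, this point is an equilibrium. Otherwise the segment from $\bar x$ to $\bar x'$ descends.*

**Proof.** Along a subsequence the sizes and predictions converge, and Lemma 1 applies to the limiting step. If $\bar x'=\bar x$, its prediction is also $\bar x$, and (3.2) reduces to (1.1). ♥

Suppose $m$ is analytic and integrable. By Frobenius' theorem each point of $\Omega\setminus Z$ lies in a *flow box*. This is a coordinate cube, one of whose coordinates is an analytic function $f$ with $f'=\lambda m$, $\lambda>0$. We take boxes so small that $f'$, $\lambda$ and $1/\lambda$ are bounded. The level sets of $f$ in a box are called *plaques*, and they join into the *leaves* of an analytic foliation of codimension one.

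We use two classical facts about such foliations; see Camacho & Lins Neto (1985).

**(H)** (Haefliger 1958) A smooth closed curve transverse to a real-analytic foliation of codimension one is not null-homotopic.

**(T)** If a leaf meets a flow box in two different plaques, then a smooth closed transverse curve exists.

Self-intersections are harmless in (H), since the curve lifts to an embedded one in the product with a plane.

**Lemma 3** *If $m$ is analytic and integrable, and $Z$ is thin, then no closed path in $\Omega$ descends.*

**Proof.** Suppose one does. The inequality $\langle m(z),d\rangle<0$ is open in $(z,d)$ and is preserved by convex combinations of directions $d$. Mollifying the path therefore gives a smooth closed descending curve $\gamma$. It avoids $Z$ and is transverse to the leaves.

If a segment $[\gamma(s),p]$ meets $Z$, then $p=\gamma(s)+t(z-\gamma(s))$ for some $z\in Z$ and $t\ge1$. These points $p$ lie in countably many $C^1$ images of manifolds of dimension at most $n-1$, so they form a null set. Contracting $\gamma$ linearly to any other $p\in\Omega$ shows that it is null-homotopic in $\Omega\setminus Z$. This contradicts (H). ♥

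The next lemma belongs to the theory of Minty variational inequalities; compare John (2001) and Aussel & Hadjisavvas (2004).

**Lemma 4** *If $m$ is quasi-monotone and $Z$ has empty interior, then every $X$ contains a point $x^*$ satisfying* (1.2).

**Proof.** Otherwise the compact sets $\{z\in X:\langle m(x),z-x\rangle\le0\}$, $x\in X$, have empty intersection. The Knaster-Kuratowski-Mazurkiewicz lemma then provides a finite convex combination $z=\sum t_ix_i$ with $\langle m(x_i),z-x_i\rangle>0$ for all $i$.

Choose $z'\notin Z$ near $z$ and a small $\tau>0$, and put $x_i'=x_i+z'-z+\tau m(z')$. Still $\langle m(x_i'),z'-x_i'\rangle>0$, whence $\langle m(z'),z'-x_i'\rangle\ge0$. Averaging with the weights $t_i$ gives $-\tau\|m(z')\|^2\ge0$, a contradiction. ♥

**Theorem 1** (Two sources of convergence). *Suppose that either*

(A) *some $x^*\in X$ satisfies* (1.2), *or*

(B) *no closed path in $\Omega$ descends.*

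*Then every admissible run has $x^{k+1}-x^k\to0$, and all its cluster points are equilibria. If the problem is of saddle type, the run converges.*

**Proof.** Under (A) we recall Flåm's argument. By the three-point identity, (3.2) reads

$$\alpha\langle m(z),y-p\rangle\ge D(y,p)+D(p,x)-D(y,x).$$

Apply this to $p=x'$, $y=x^*$. For regularized predictions, add the instance $p=x^+$, $y=x'$ and use (3.3). In both cases (1.2) yields

$$D(x^*,x')+(1-\alpha\Lambda)\{D(x',x^+)+D(x^+,x)\}\le D(x^*,x). \tag{4.3}$$

The terms in braces are thus summable along the run. Compactness and strict convexity give $x^{k+1}-x^k\to0$, and Lemma 2 applies. For a problem of saddle type, a cluster point can serve as $x^*$ in (4.3), so it is the limit.

Under (B), suppose that along a subsequence $x^k\to\bar x$ and $x^{k+1}\to\bar x'\ne\bar x$. By Lemma 2 the segment from $\bar x$ to $\bar x'$ descends. Take large indices $k$ and $l>k+1$ in the subsequence. Then the segment from $x^l$ to $x^{k+1}$ descends too. By Lemma 1, the polygon

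$$x^l\to x^{k+1}\to x^{k+2}\to\dots\to x^l,$$

with null steps deleted, is a closed descending path. This contradiction shows that $x^{k+1}-x^k\to0$, and Lemma 2 again applies. ♥

Flåm's theorems also give convergence of the entire sequence and allow errors. Each feature has a counterpart for integrable fields without zeros.

**Theorem 2** (Integrable fields without zeros). *Let $m$ be analytic, integrable and nowhere zero. Let $\psi$ be strongly convex on $X$, and let the step sizes be admissible.*

(i) *If $X$ is a polytope and $\psi'$ is Lipschitz on $X$, then every exact run converges to an equilibrium.*

(ii) *Let $X$ be arbitrary, and let each minimization at stage $k$ return a feasible point within $\varepsilon_k$ of the optimal value, where $\sum_k\varepsilon_k^{1/2}<\infty$. Then all cluster points are still equilibria.*

**Proof.** (i) Let $\bar x$ be a cluster point. By Lemma 3 and Theorem 1 it is an equilibrium, and $d_k:=\|x^{k+1}-x^k\|\to0$. Take a flow box $W$ around $\bar x$ with $f(\bar x)=0$.

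We claim that $f(x^k)\ge0$ whenever $x^k\in W$. Otherwise some later iterate $x^l\in W$ has $f(x^l)>f(x^k)$. The run traces a descending polygon from $x^k$ to $x^l$, and a straight line in the box coordinates descends from $x^l$ back to $x^k$. Lemma 3 forbids this.

We can now follow Attouch, Bolte & Svaiter (2013). For large $k$ with $x^k$ near $\bar x$, Lemma 1 and (3.2) give

$$f(x^k)-f(x^{k+1})\ge c\,d_k^2,\qquad \operatorname{dist}\big(0,f'(x^{k+1})+N_X(x^{k+1})\big)\le C d_k,$$

where $N_X$ is the normal cone. The Łojasiewicz inequality of Bolte, Daniilidis & Lewis (2007) applies to an analytic function restricted to a polytope. It provides $\vartheta\in\,]0,1[$ such that

$$|f(x)|^\vartheta\le C\operatorname{dist}(0,f'(x)+N_X(x))\quad\text{for }x\in X\text{ near }\bar x .$$

Put $\varphi_k=f(x^k)^{1-\vartheta}$. While the iterates remain in a small ball around $\bar x$, concavity gives $d_k^2\le Cd_{k-1}(\varphi_k-\varphi_{k+1})$. This also holds when $f(x^k)=0$, for then $d_k=0$. Hence

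$$2d_k\le d_{k-1}+C(\varphi_k-\varphi_{k+1}).$$

The distance travelled from stage $K$ until the run leaves the ball is therefore at most $d_{K-1}+C\varphi_K$. Both this bound and $\|x^K-\bar x\|$ can be made arbitrarily small. So from some stage on the run stays in the ball, and it has finite length.

(ii) Let $\hat x^{k+1}$ result from an exact step at $x^k$. We first show that

$$\|x^{k+1}-\hat x^{k+1}\|\le C\varepsilon_k^{1/2}. \tag{4.4}$$

By strong convexity, $\varepsilon_k$-minimizers lie within $C\varepsilon_k^{1/2}$ of exact ones. Also $|\cdot|_*\le C\|\cdot\|$, and $P$ is Lipschitz by (4.2). This settles regularized predictions. For correct predictions, insert $m(P(x^{k+1}))$ and use (4.2) to get

$$|m(x^{k+1})-m(\hat x^{k+1})|_*\le C\varepsilon_k^{1/2}+\tfrac12|m(x^{k+1})-m(\hat x^{k+1})|_* .$$

A second use of (4.2) gives (4.4).

By Lemma 3 and (T), a leaf meets each flow box in at most one plaque. It is therefore a closed hypersurface in $\Omega$, co-oriented by $m$. As $\Omega$ is convex, its algebraic intersection number with any closed path is zero.

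Suppose a cluster point $\bar x$ is not an equilibrium. Along a subsequence $x^k\to\bar x$ and $\hat x^{k+1}\to\bar x'$, and by Lemma 2 the segment from $\bar x$ to $\bar x'$ descends. Let $L_t$ be the leaf through $\bar x+t(\bar x'-\bar x)$.

Cover $X$ by finitely many flow boxes $(W_i,f_i)$. The set $J_i$ of those $t\in\,]0,1[$ for which $L_t$ meets $W_i$ is open. On it, $t\mapsto f_i(L_t\cap W_i)$ is locally a holonomy map, so it is smooth with nonzero derivative. Shrinking once for each $i$, we find a compact interval $J\subset\,]0,1[$ of positive length which, for each $i$, lies in $J_i$ or misses $J_i$. Every sufficiently short segment in $X$ lies in one box. If its length is $e$, it therefore meets $L_t$ only for a set of $t\in J$ of measure at most $Ce$.

For large $k<l$ in the subsequence, consider the closed polygon

$$x^l\to\hat x^{k+1}\to x^{k+1}\to\hat x^{k+2}\to\dots\to\hat x^{l}\to x^l .$$

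Its first edge descends and, by transversality, meets every $L_t$ with $t\in J$. By (4.4), the edges $[\hat x^j,x^j]$ have arbitrarily small total length, so some such $L_t$ misses them all. The other nonzero edges descend. The polygon thus crosses $L_t$ at least once and always in the same direction, a contradiction. ♥

## 5. DIVERGENCE AND THE DICHOTOMY

We need a first-order criterion. For fields without zeros it is found in Crouzeix & Ferland (1996).

**Lemma 5** *Suppose $Z$ is thin and* (1.3) *is positive semidefinite at every $x\notin Z$. Then $m$ is quasi-monotone. If $Z=\emptyset$, it is pseudo-monotone.*

**Proof.** Let $d=y-x$ and $g(t)=\langle m(x+td),d\rangle$, and assume $g(0)>0$. Suppose first that $[x,y]$ misses $Z$. Along this segment write $d=u+g\,m/\|m\|^2$ with $u\perp m$. Then

$$g'=\langle m'd,d\rangle\ge\langle m'u,u\rangle-C|g|\ge-C|g|,$$

so $g(1)>0$ by Gronwall's inequality. In general $x\notin Z$, and thinness implies that $[x,y']$ misses $Z$ for almost all $y'$. Letting $y'\to y$ gives $g(1)\ge0$. ♥

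**Theorem 3** (A repelling unique equilibrium). *Let $m$ be $C^1$. Suppose that at some $\bar x\notin Z$ the form* (1.3) *is neither symmetric nor positive semidefinite. Then there exist a three-dimensional set $X$, a positive definite quadratic $\psi$, and $\bar\alpha>0$ with the following properties.*

(i) *The only equilibrium on $X$ is $\bar x$. Every run with $\inf\alpha_k>0$ and $\alpha_k\le\bar\alpha$ either lands exactly on $\bar x$ or stays bounded away from it.*

(ii) *Fix a constant step size $\alpha\le\bar\alpha$. Every compact convex $X'$ sufficiently close to $X$ in Hausdorff distance has a nonempty, relatively open set of initial points from which no run clusters at any equilibrium on $X'$.*

The curvature of $X$ will make the negative direction of (1.3) so weak that the skew part rules out further equilibria. The Bregman function will then give that direction most of the weight.

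**Proof.** *Construction.* After translation and scaling, $\bar x=0$ and $\|m(0)\|=1$. The vectors $u\perp m(0)$ with $\langle m'(0)u,u\rangle<0$ form a nonempty, relatively open set. So one of them lies outside the kernel of the skew part of (1.3). It follows that some plane orthogonal to $m(0)$ has orthonormal coordinates $\xi$ in which $m'(0)$ compresses to

$$A=\begin{pmatrix}s_1&\beta\\-\beta&s_2\end{pmatrix},\qquad s_1<0,\quad\beta\ne0 .$$

Let $\zeta$ be the coordinate along $m(0)$. On the space of points $x=(\xi,\zeta)$, the corresponding components of $m$ are

$$m_\xi(x)=A\xi+O(|\zeta|)+o(\|x\|),\qquad m_\zeta(x)=1+O(\|x\|).$$

Put $b=|s_2|+1$. Choose $0<\eta\le|s_1|/2$ with $\eta(s_2+2b)<\beta^2$, and let $B=\operatorname{diag}(|s_1|-\eta,\,b)$. For $\lambda\ge1$, the second diagonal entry of $A+\lambda B$ is positive. The first is at least $-\eta$, and it is nonnegative when $\lambda\ge2$. Hence $\det(A+\lambda B)>0$ for all $\lambda\ge1$. Since $B$ is positive definite, there is $\lambda_0\in\,]\tfrac12,1[$ with

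$$\|(A+\lambda B)\xi\|\ge c\|\xi\|\quad\text{for all }\lambda\ge\lambda_0. \tag{5.1}$$

Let $H=\operatorname{diag}(1,\tau)$ with $\tau>(s_2+b)/\eta$. The matrix $M=H^{-1}(A+B)$ has negative trace and positive determinant. So there is a positive definite $Q$ with $QM+M^TQ=-I$. Define

$$V(\xi)=\langle Q\xi,\xi\rangle,\qquad h(x)=\zeta-\tfrac12\langle B\xi,\xi\rangle,$$

$$X=\{(\xi,\zeta):h\ge0,\ \zeta\le\rho^2\},\qquad\Gamma=X\cap\{h=0\}.$$

Here $\rho>0$ is small, so that $X\subset\Omega$ and $m_\zeta\ge\lambda_0$ on $X$. Finally let

$$\psi=\tfrac12\big(\langle H\xi,\xi\rangle+\zeta^2+\|x^\perp\|^2\big),$$

where $x^\perp$ collects the remaining coordinates of $E$.

*Uniqueness.* The origin is an equilibrium, because $\zeta\ge0$ on $X$. At any equilibrium the two constraints have multipliers $\lambda,\mu\ge0$ with

$$m_\xi+\lambda B\xi=0,\qquad\lambda=m_\zeta+\mu\ge\lambda_0 .$$

The point thus lies on $\Gamma$, where $\zeta=O(\|\xi\|^2)$. Therefore $(A+\lambda B)\xi=o(\|\xi\|)$. For small $\rho$, (5.1) forces $\xi=0$.

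*The surface $\Gamma$ absorbs every run.* A step has multipliers $\lambda,\mu\ge0$, complementary to the constraints at $x'$, such that

$$H(\xi-\xi')=\alpha\{m_\xi(x^+)+\lambda B\xi'\},\qquad\zeta-\zeta'=\alpha\{m_\zeta(x^+)-\lambda+\mu\}. \tag{5.2}$$

If $x'\notin\Gamma$, then $\lambda=0$, so $\zeta'\le\zeta-\alpha/2$ and $\|\xi-\xi'\|\le C\alpha\rho$. Here $C$ does not depend on $\rho$. We now fix $\rho$ so small that

$$x'\notin\Gamma\ \Rightarrow\ h(x')\le h(x)-\alpha/2+C\alpha\rho^2\le h(x)-\alpha/4. \tag{5.3}$$

Every run therefore reaches $\Gamma$ in finitely many steps and never leaves it.

*Repulsion on $\Gamma$.* Take $\bar\alpha\Lambda<1/2$. Let $x,x'\in\Gamma$ and $d=\|x-x'\|$. Lemma 1 gives $\|x^+-x'\|\le Cd$. Moreover,

$$\|m_\xi(x^+)\|\le C(\|\xi'\|+d),\qquad|\zeta-\zeta'|\le C(\|\xi'\|+d)\,d .$$

Thus (3.2) with $y=x$ yields

$$d^2\le C\alpha\langle m(x^+),x-x'\rangle\le C\alpha(\|\xi'\|+d)\,d .$$

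For small $\bar\alpha$ it follows that $d\le C\alpha\|\xi'\|$ and $|\zeta-\zeta'|\le C\alpha\|\xi'\|^2$. In particular, $x'=0$ implies $x=0$.

When $\xi'$ is small we have $\mu=0$, and the second equation of (5.2) gives $\lambda=1+O(\|\xi'\|)$. The first equation then becomes

$$\xi=\xi'+\alpha\{M\xi'+o(\|\xi'\|)+O(\alpha\|\xi'\|)\},$$

with the $o$-term uniform in $\alpha$. By the choice of $Q$, we can fix $\bar\alpha$ and $v>0$ so small that

$$V(\xi')\le v\ \Rightarrow\ V(\xi)\le V(\xi')-\tfrac\alpha2\|\xi'\|^2 .$$

We also take $v<\max_\Gamma V$. Then

$$x\in\Gamma\setminus\{0\}\ \Rightarrow\ x'\in\Gamma\ \text{ and }\ V(\xi')>\min\{V(\xi),v\}. \tag{5.4}$$

This proves (i).

*Nearby sets.* Extend $V$ to $E$ by orthogonal projection, and consider the compact set

$$T=\{x\in E:\operatorname{dist}(x,\Gamma)\le\epsilon,\ V\ge v\}.$$

For small $\epsilon>0$, (5.3) shows that every step on $X$ from $T\cap X$ ends in $\Gamma$. It also ends in $\{V>v\}$, for otherwise letting $\epsilon\to0$ would produce a step contradicting (5.4). Fix such an $\epsilon$. All these steps then end in the interior of $T$.

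Limits of steps are steps. So for $X'$ close to $X$, every step on $X'$ from $T\cap X'$ ends in $T$. Limits of equilibria are equilibria, and $0\notin T$, so $T$ contains no equilibrium on $X'$. Finally, $X'$ meets the interior of $T$. This proves (ii). ♥

**Theorem 4** (Dichotomy). *Let $m$ be real-analytic with thin zero set. For each of the two algorithms, the following are equivalent.*

(a) *The field is robust.*

(b) *There is $\theta>0$ with this property: for every polytope $X$, every positive definite quadratic $\psi$, every $\Lambda$ satisfying* (3.3) *and every constant step size $\alpha\le\theta/\Lambda$, each run has at least one equilibrium among its cluster points.*

(c) *The field is quasi-monotone or integrable.*

*If $m$ has no zeros, these are also equivalent to each of the following.*

(d) *On every polytope, and for every strongly convex $\psi$ with Lipschitz gradient, each admissible run converges to an equilibrium.*

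(e) *Problem* (1.1) *is of saddle type on every $X$, or the field is integrable.*

**Proof.** Lemmas 3 and 4 with Theorem 1 give (c) ⇒ (a). Taking $\theta=1/4$ gives (a) ⇒ (b) and (d) ⇒ (b).

Assume (b), and suppose $m$ is not integrable. With $\omega=\sum m_i\,dx_i$, integrability at $x\notin Z$ means that $\omega\wedge d\omega$ vanishes there. This form is analytic and not identically zero. So (1.3) is nonsymmetric on a dense subset of $\Omega$.

Suppose (1.3) fails to be positive semidefinite at a point of that subset. Take $X,\psi,\bar\alpha$ from Theorem 3, and a constant $\Lambda$ valid on a compact convex neighborhood of $X$. Fix $\alpha\le\min\{\bar\alpha,\theta/\Lambda\}$. By Theorem 3(ii), a polytope close to $X$ violates (b).

Hence (1.3) is positive semidefinite on a dense set, and by continuity at every $x\notin Z$. Lemma 5 gives (c). When $Z=\emptyset$, it gives (e) through Proposition 1. Finally, (e) ⇒ (d) follows from Theorems 1 and 2(i). ♥

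In the implication (b) ⇒ (c), analyticity served only to make the non-integrable points dense. So the same proof gives a converse to Flåm's theorems under much less smoothness.

**Corollary** (Necessity of the saddle property). *Let $m$ be $C^1$, nowhere zero, and non-integrable on a dense set. Then $m$ is robust if and only if* (1.1) *is of saddle type on every $X$.* ♥

Three examples show what the hypotheses of Theorem 4 are needed for.

*Codimension three cannot be lowered to two.* The field $(-x_1-x_2,\ x_1-x_2,\ 0,\dots,0)$ is integrable. On the unit disc in the first two coordinates, its only equilibrium is the origin. With $\psi=\|\cdot\|^2/2$, all steps have length $O(\alpha)$. Near the origin either algorithm multiplies $x_1+ix_2$ by $1+\alpha(1-i)+O(\alpha^2)$. For small $\alpha$ this has modulus greater than one, so the field is not robust.

*Smooth fields can mix the alternatives.* Let $\chi$ be $C^\infty$, zero on $]-\infty,0]$ and positive elsewhere, with $0\le\chi'\le1$. On the cylinder $x_1^2+x_2^2<1/2$ in $\mathbb R^3$ put

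$$m=\nabla\big(x_3-\chi(-x_3)x_1^2\big)+\chi(x_3)(x_1-x_2,\ x_1+x_2,\ 0).$$

This field has no zeros. It is not integrable above the plane $x_3=0$, and not quasi-monotone below it. Yet it is robust under correct predictions.

Indeed, by Lemma 1 a run can cross the plane only downwards. On and below the plane $m$ is a gradient, so there (4.1) makes the steps tend to zero. Above the plane $m$ coincides with $m_+=(\chi(x_3)(x_1-x_2),\,\chi(x_3)(x_1+x_2),\,1)$. For $u\perp m_+$,

$$\langle m_+'u,u\rangle=\chi\,\big\{u_1^2+u_2^2-\chi'\,[(x_1-x_2)u_1+(x_1+x_2)u_2]^2\big\}\ge0 .$$

By Lemmas 5 and 4, some $x^*\in X$ satisfies (1.2) for $m_+$. A run staying above the plane then obeys $D(x^*,x')+D(x',x)\le D(x^*,x)$, so its steps also tend to zero. In both cases Lemma 2 applies.

*Long steps remove the integrable alternative.* Flåm's theorem on correct predictions allows any step sizes bounded away from $0$ and $+\infty$. If $m$ is not quasi-monotone, there are $p,q$ with

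$$\langle m(p),q-p\rangle>0>\langle m(q),q-p\rangle .$$

Let $X$ extend the segment $[p,q]$ slightly at both ends, and let $\psi=\|\cdot\|^2/2$. By (3.2), two suitable step sizes carry $p$ to $q$ and $q$ back to $p$ under correct predictions. Neither point is an equilibrium.

## REFERENCES

K.J. Arrow and M. McManus, "A note on dynamic stability," *Econometrica* 26, 448-454 (1958).

H. Attouch, J. Bolte and B.F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming* 137, 91-129 (2013).

D. Aussel and N. Hadjisavvas, "On quasimonotone variational inequalities," *J. Optimization Theory and Applications* 121, 445-450 (2004).

J. Bolte, A. Daniilidis and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optimization* 17, 1205-1223 (2007).

C. Camacho and A. Lins Neto, *Geometric Theory of Foliations,* Birkhäuser, Boston (1985).

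J.-P. Crouzeix and J.A. Ferland, "Criteria for differentiable generalized monotone maps," *Mathematical Programming* 75, 399-406 (1996).

C.D. Dang and G. Lan, "On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators," *Computational Optimization and Applications* 60, 277-310 (2015).

J. Diakonikolas, C. Daskalakis and M.I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," *Proceedings of AISTATS* (2021).

S.D. Flåm, "Equilibrium programming using proximal-like algorithms," IIASA Working Paper WP-95-55 (1995).

A. Haefliger, "Structures feuilletées et cohomologie à valeur dans un faisceau de groupoïdes," *Commentarii Mathematici Helvetici* 32, 248-329 (1958).

J. Hofbauer and E. Hopkins, "Learning in perturbed asymmetric games," *Games and Economic Behavior* 52, 133-152 (2005).

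L. Hurwicz and M.K. Richter, "Ville axioms and consumer theory," *Econometrica* 47, 603-619 (1979).

R. John, "A note on Minty variational inequalities and generalized monotonicity," in *Generalized Convexity and Generalized Monotonicity,* Springer, Berlin, 240-246 (2001).

R. Kihlstrom, A. Mas-Colell and H. Sonnenschein, "The demand theory of the weak axiom of revealed preference," *Econometrica* 44, 971-978 (1976).

G.M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekon. i Mat. Metody* 12, 747-756 (1976).

A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optimization* 15, 229-251 (2004).

T.P. Nguyen, E. Pauwels, E. Richard and B.W. Suter, "Extragradient method in optimization: convergence and complexity," *J. Optimization Theory and Applications* 176, 137-162 (2018).

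A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Mathematical Analysis and Applications* 4, 72-84 (1962).

G. So and Y.-A. Ma, "Learnable mixed Nash equilibria are collectively rational," arXiv:2510.14907 (2025).

M.V. Solodov and B.F. Svaiter, "A new projection method for variational inequality problems," *SIAM J. Control and Optimization* 37, 765-776 (1999).
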